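# AsyncWOP: Asynchronous-Parallel Write-Once Path Following for Discounted Markov Decision Processes with Near-Optimal Write Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce AsyncWOP, an asynchronous-parallel algorithm that solves discounted Markov decision processes from a generative model while rarely writing to shared memory. Asynchronous Q-value iteration rewrites the entry of each state about $(1-\gamma)^{-1}$ times. We show that this is unnecessary. With agents of polylogarithmic private memory, AsyncWOP finds an $\varepsilon$-optimal policy with probability at least $1-\delta$ after
$$\tilde{\mathcal O}(|\mathcal S|)$$
writes in total, and it never overwrites anything. The horizon, the accuracy and the number of actions enter only through logarithms. The bound is optimal up to these logarithms, and it extends to polynomially bounded linear programs. The price is a quasi-polynomial number of samples.

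## 1 Introduction

A Discounted Markov Decision Process (DMDP) is a tuple $(\mathcal S,\mathcal A,\mathrm P,\mathrm r,\gamma)$ with finite state and action sets. Action $a$ in state $i$ leads to state $i'$ with probability $p^a_{ii'}$ and pays a reward in $[0,1]$ with mean $\bar r^a_i$. Let $H=(1-\gamma)^{-1}$. A policy $\pi:\mathcal S\to\mathcal A$ with discounted value vector $\mathbf v^\pi$ is $\varepsilon$-optimal if $\|\mathbf v^*-\mathbf v^\pi\|_\infty\le\varepsilon$. We take $\varepsilon\in(0,1]$. The DMDP is accessed through a generative model, which answers a query $(i,a)$ with an independent transition and its reward.

Zeng, Feng and Yin (2020) solve this problem with AsyncQVI, whose agents share one value and one action per state. An agent estimates a Q-value and writes only if the estimate beats the stored value. They identify two sources of parallel overhead: locking an entry, and refreshing a local copy of the shared vector. Both are caused by writes. Their memory is as small as the output, but each entry may be written $\Omega(H)$ times. This suggests a question:

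> How many times must the shared memory be written in order to solve a DMDP?

Private memory has to be limited for the question to make sense, since otherwise one agent could solve the problem alone and write down the answer. We allow polylogarithmically many bits. That is enough for an AsyncQVI update that looks up the sampled entries instead of copying the vector.

For shortest paths, Dijkstra's order lets one write each distance once. A general DMDP has no such order, because values depend on each other around cycles. Nevertheless, we prove that $\tilde{\mathcal O}(|\mathcal S|)$ writes suffice, which is roughly the cost of writing down the policy. Our algorithm is Asynchronous-Parallel Write-Once Path Following (AsyncWOP).

AsyncWOP follows an interior-point path without storing a point of it. The shared memory holds only a sparse and coarsely rounded sketch of the current point. We show that this sketch changes $\tilde{\mathcal O}(|\mathcal S|)$ times over the whole path. We also show that an agent can recompute the current point from the sketch, to high precision, in polylogarithmic space.

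Recomputation is expensive: the algorithm draws $\exp(\tilde{\mathcal O}(1))$ samples. The result therefore determines the write complexity up to logarithmic factors, but it is not a practical replacement for AsyncQVI.

**Notation.** Vectors and matrices are in boldface. Products, quotients, powers and logarithms of vectors are taken entrywise, and $\|\mathbf y\|_{\mathbf w}^2=\sum_j w_jy_j^2$. The symbol $\tilde{\mathcal O}$ hides powers of
$$\Lambda=\log_2\frac{2|\mathcal S||\mathcal A|H(B_1+B_2)}{\varepsilon\delta},$$
where $B_1,B_2$ are the constants of Assumption 3.1.

## 2 Related Works

Asynchronous dynamic programming is developed in Bertsekas and Tsitsiklis (1989). Later work on DMDPs has mostly counted samples, time and storage. See Sidford et al. (2018), Jin et al. (2024) and Zurek and Chen (2026) for the generative model, and Graur, Sidford and Tu (2026) for known models. We know of no work that minimizes writes for this problem.

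Table 1 gives the counts that we read off from existing methods. Even if their linear algebra is free, the best is of order $|\mathcal S|\min\{H,\sqrt{|\mathcal S|}\}$.

**Table 1: Writes Made While Computing An $\varepsilon$-optimal Policy, Up To Logarithms.**

| Algorithms | What is written | Writes | References |
|---|---|---|---|
| AsyncQVI | improved values | at least $\lvert\mathcal S\rvert H$ | Zeng et al. (2020) |
| Variance-reduced value iteration | $H$ value vectors | at least $\lvert\mathcal S\rvert H$ | Sidford et al. (2018), Jin et al. (2024) |
| Simplex, Dantzig's rule | one action per pivot | $\lvert\mathcal S\rvert H$ | Ye (2011) |
| Weighted path following | $\sqrt{\lvert\mathcal S\rvert}$ iterates | at least $\lvert\mathcal S\rvert^{3/2}$ | Lee and Sidford (2019) |
| AsyncWOP | changes to a sketch | $\lvert\mathcal S\rvert$ | This paper |

Writes have been treated as a resource elsewhere. Irani, Naor and Rubinfeld (1992) study a small workspace combined with write-once memory. Blelloch et al. (2016) study algorithms with expensive writes, and Jayaram, Woodruff and Zhou (2024) study streaming with few state changes. Our question would be trivial if DMDPs could be solved in polylogarithmic space alone. We know of no such algorithm for polynomial $H$, and the exact problem is P-complete (Papadimitriou and Tsitsiklis, 1987).

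Several of our ingredients are borrowed.

- The Lewis-weighted central path and the derivative of its weights are due to Lee and Sidford (2019). Van den Brand et al. (2021) apply such a path to DMDPs.
- The fixed-point iteration for the weights is from Cohen and Peng (2015), and sampling by leverage scores follows Spielman and Srivastava (2011).
- Fast interior-point methods exploit the fact that a coarse copy of the iterate changes rarely (Cohen, Lee and Song, 2019).
- Randomly shifted rounding, which makes repeated estimates agree, appears in Saks and Zhou (1999) and Impagliazzo et al. (2022).

These interior-point methods keep an accurate iterate, explicitly or in a rewritable data structure, next to the coarse copy. Our contribution is to show that the accurate iterate can be discarded, together with all but $\tilde{\mathcal O}(|\mathcal S|)$ coordinates of the coarse copy.

## 3 Preliminaries

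This section sets up the computational model and the weights that define the path. Proofs are in Appendix A.

### 3.1 Asynchronous-Parallel Updates with Small Private Memory

Each agent has $\Lambda^{\mathcal O(1)}$ bits of private memory and keeps nothing between iterations. It may read shared memory and call the generative model freely. A *write* stores $\Lambda^{\mathcal O(1)}$ bits in shared memory.

Iterations are numbered in the order in which they start, and each one selects a state-action pair. The iteration counter serves only as a clock, so we do not count its increments for any algorithm. Remark 4.3 removes it. We use the following form of partial asynchronism.

**Assumption 3.1 (Partial Asynchronism).** There are known integers $B_1,B_2\ge1$ such that:

(a) every state-action pair is selected in any $B_1$ consecutive iterations;

(b) iteration $t$ ends before iteration $t+B_2$ starts.

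The next proposition shows the gap to be closed.

**Proposition 3.2.** (a) On some DMDP, AsyncQVI makes at least $|\mathcal S|(H-1)\ln(H/\varepsilon)$ writes before its value vector is $\varepsilon$-accurate, under every schedule.

(b) Suppose that an algorithm leaves an $\varepsilon$-optimal policy in shared memory with probability at least $1/2$ on every DMDP. If it makes at most $W$ writes of $\beta$ bits each, addresses included, then $\beta W\ge|\mathcal S|\log_2|\mathcal A|-2$.

We rely on three standard facts (Borodin, 1977; Berkowitz, 1984; Cook, 1985). Workspace bounds are always at least logarithmic in the input and output lengths.

**Fact 3.3 (Small-Space Computation).** (a) A nonsingular integer linear system of length $T$ can be solved, exactly or to $T$ bits, in workspace $\mathcal O(\log^2T)$.

(b) A composition of $J$ maps, each computable in workspace $s$, is computable in workspace $\mathcal O(Js)$. Intermediate bits are recomputed whenever they are read.

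(c) A halting deterministic computation in workspace $s$ takes $2^{\mathcal O(s)}$ steps.

### 3.2 Linear Programs and Lewis Weights

Let $\mathbf M\in\mathbb R^{m\times n}$ have rank $n$ and rows $\mathbf m_j^\top$. Given $\mathbf r$ and $\mathbf x^0>0$, consider
$$\max\ \mathbf r^\top\mathbf x\quad\text{over}\quad\mathcal X=\{\mathbf x\ge0:\ \mathbf M^\top\mathbf x=\mathbf M^\top\mathbf x^0\}.\tag{1}$$

**Definition 3.4.** Let $R\ge\max\{m,4\}$ be a power of two. Program (1) is *$R$-bounded* if:

- the entries of $\mathbf M,\mathbf r,\mathbf x^0$ are multiples of $1/R$;
- the singular values and row norms of $\mathbf M$ lie in $[1/R,R]$;
- $\|\mathbf r\|_\infty\le R$, and $\|\mathbf x\|_1\le R$ for all $\mathbf x\in\mathcal X$.

Put $\ell=\log_2R$ and $\alpha=1/\ell$. For $\mathbf x>0$, the *Lewis weights* $\mathbf w=\mathbf w(\mathbf x)>0$ solve
$$w_j^{2+\alpha}=x_j^2\,\mathbf m_j^\top\mathbf K^{-1}\mathbf m_j,\qquad \mathbf K=\sum_jw_j^{-1-\alpha}x_j^2\,\mathbf m_j\mathbf m_j^\top.\tag{2}$$
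Define $\boldsymbol\sigma(\mathbf x)=\mathbf w/\mathbf x$ and $\boldsymbol\omega=\mathbf w^{1-\alpha}$. Then (2) reads
$$\mathbf K=\sum_j\omega_j\frac{\mathbf m_j\mathbf m_j^\top}{\sigma_j^2},\qquad w_j^\alpha=\frac{\mathbf m_j^\top\mathbf K^{-1}\mathbf m_j}{\sigma_j^2}.\tag{3}$$

**Lemma 3.5 (Cohen and Peng, 2015; Lee and Sidford, 2019).** Equation (2) has a unique solution, which is smooth in $\mathbf x$. Moreover:

(a) $w_j\le1$ and $\sum_jw_j=n$.

(b) $\|\ln\mathbf w(\mathbf x)-\ln\mathbf w(\mathbf x')\|_\infty\le4\|\ln\mathbf x-\ln\mathbf x'\|_\infty$.

(c) The Jacobian $\mathbf J=\partial\ln\mathbf w/\partial\ln\mathbf x$ is self-adjoint for $\|\cdot\|_{\mathbf w}$, with spectrum in $[0,1-\alpha/3]$. Consequently $\nabla\boldsymbol\sigma$ is symmetric, and
$$\tfrac\alpha3\operatorname{diag}(\mathbf w/\mathbf x^2)\preceq-\nabla\boldsymbol\sigma\preceq\operatorname{diag}(\mathbf w/\mathbf x^2).$$

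## 4 AsyncWOP: Asynchronous-Parallel Write-Once Path Following

We now build the algorithm and analyze it. Let $n=|\mathcal S|$ and $m=|\mathcal S||\mathcal A|$, and let $R$ be the least power of two that is at least $10m^2H^2/\varepsilon$. The other parameters are
$$\eta=\frac1{20\ell},\qquad N=R^{30\ell},\qquad q=2\Big\lceil\tfrac12\log_2\frac{9m(N+1)}\delta\Big\rceil,$$
$$\rho=\Big\lceil\frac{24q}{\eta^2}\ln\frac{2m}\eta\Big\rceil,\qquad C=4\cdot10^5\rho n\ell^3.$$

**The program.** Agents cannot store the model, so they must agree on it each time they estimate it. For one shared uniform variable $U_0\in[0,1)$, let
$$[z]=\max\{0,\lfloor Rz-U_0\rfloor\}/R.$$
Index rows by pairs $j=(i,a)$, and set
$$G_{j,i'}=[\gamma p^a_{ii'}],\qquad r_j=[\bar r_i^a],\qquad M_{j,i'}=\mathbb 1\{i=i'\}-G_{j,i'}.$$
Let $\bar{\mathbf G}\in\mathbb R^{n\times n}$ be the average of $\mathbf G$ over actions, and put
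$$\mathbf d=\tfrac{m+1}{|\mathcal A|}(\mathbf I-\bar{\mathbf G}^\top)^{-1}\mathbf 1,\qquad x^0_{i,a}=\lceil d_i\rceil.$$
A subscript $\pi$ selects the rows used by a policy. Write $\tilde{\mathbf v}^\pi=\mathbf M_\pi^{-1}\mathbf r_\pi$.

**Proposition 4.1.** For every $U_0$, this program is $R$-bounded and $\mathbf M^\top\mathbf x^0\ge\mathbf 1$. Every policy satisfies $\mathbf 0\le\mathbf v^\pi-\tilde{\mathbf v}^\pi\le\frac\varepsilon2\mathbf 1$.

**The path.** Let $\mathbf b=\boldsymbol\sigma(\mathbf x^0)+R^{-16}\mathbf r$. For $0\le\tau\le20\ln R$, define
$$\mathbf g(\tau)=e^\tau R^{-16}\mathbf r-e^{-\tau}\mathbf b.$$
The path consists of $\mathbf x(\tau)>0$ and $\mathbf v(\tau)$ with
$$\mathbf x(\tau)\in\mathcal X,\qquad \mathbf M\mathbf v(\tau)-\mathbf g(\tau)=\boldsymbol\sigma(\mathbf x(\tau)).\tag{4}$$
It starts at $(\mathbf x^0,\mathbf 0)$. For a DMDP, $\mathbf x$ is an occupancy measure, and $\boldsymbol\sigma$ holds the slacks of the Bellman inequalities for the reward $\mathbf g$. *Step* $k\in\{0,\dots,N\}$ refers to the time $\tau_k=20(k/N)\ln R$.

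**The sketch.** Let $\lambda$ be the piecewise linear function with $\lambda((1+\eta)^l)=l$ for all integers $l$. Each row $j$ has $\rho$ *slots*, and each slot $s$ has uniform variables $U_s,U_s',U_s''\in[0,1)$ that stay fixed throughout. The three families are independent of each other and of $U_0$. Each family is $q$-wise independent, so its leading bits come from a short seed.

At a given step, a slot $s$ of row $j$ is *on* if $\lfloor\omega_j+U_s\rfloor=1$. In that case it holds the two exponents in
$$\sigma_s'=(1+\eta)^{\lfloor\lambda(\sigma_j)+U_s'\rfloor},\qquad \sigma_s''=(1+\eta)^{\lfloor\lambda(\sigma_j)+U_s''\rfloor}.$$
Each of these numbers has mean $\sigma_j$ and is within a factor $1+\eta$ of $\sigma_j$. All slots are off before step $0$.

**The decoder.** The decoder fits a value vector to the stored slacks by least squares and then applies (3). With $j$ denoting the row of $s$ in the sums, it computes
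$$\hat{\mathbf K}=\frac1\rho\sum_{s\text{ on}}\frac{\mathbf m_j\mathbf m_j^\top}{(\sigma_s')^2},\qquad \hat{\mathbf v}=\hat{\mathbf K}^{-1}\frac1\rho\sum_{s\text{ on}}\frac{g_j+\sigma_s''}{(\sigma_s')^2}\,\mathbf m_j,$$
$$\hat{\boldsymbol\sigma}=\mathbf M\hat{\mathbf v}-\mathbf g,\qquad \hat x_j=\frac1{\hat\sigma_j}\Big(\frac{\mathbf m_j^\top\hat{\mathbf K}^{-1}\mathbf m_j}{\hat\sigma_j^2}\Big)^{\ell}.\tag{5}$$

---

**Algorithm 1: AsyncWOP**

**Shared variables:** a random seed, and an initially empty log with room for $C$ records.

**While** $t<(N+1)(B_1+B_2)$, every agent asynchronously does the following.

1. Take the next iteration number $t$ and select a pair $j=(i,a)$.
2. Set $k=\lfloor t/(B_1+B_2)\rfloor$. If $t\bmod(B_1+B_2)\ge B_1$, end the iteration.
3. If $k=0$, let $\bar{\mathbf x}=\mathbf x^0$. Otherwise let $\bar{\mathbf x}$ be the decoding (5) of the sketch at step $k-1$, as given by the records of earlier steps.
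4. Refine $\bar{\mathbf x}$ to $\mathbf x(\tau_k)$ by Proposition 4.7, and compute the contents of the slots of row $j$ at step $k$.
5. For each such slot $s$ whose content has changed since step $k-1$, atomically append $(k,s,\text{content})$, unless that record is present or the log is full.

**Return** FULL if the log is full. Otherwise decode step $N$ and write $\pi_i=\arg\max_a\hat x_{i,a}$ for each state $i$.

---

**Remark 4.2 (Recomputation).** The vectors and matrices in Lines 3 and 4 are never stored. Their entries are recomputed on demand, and every read of $\mathbf M$ or $\mathbf r$ is answered from fresh samples. A computation is aborted if it exceeds the space or time that the analysis allows on correct inputs. The resource bounds below therefore hold on every run.

**Remark 4.3 (Total Asynchronism).** Assumption 3.1 serves to divide the work. Alternatively, each agent can loop through all $(k,j)$ in order with a private counter. With high probability all agents then attempt the same appends, so neither a shared counter nor a delay bound is needed. In this variant the number of agents replaces $B_1+B_2$ in $\Lambda$.

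### 4.1 Write Analysis

Propositions 4.4–4.7 hold for every $R$-bounded program. Proposition 4.1 and the results of this subsection are proved in Appendix B. First, the path is slow on average, although single coordinates can move very fast.

**Proposition 4.4 (Speed of the Path).** The path (4) exists and is smooth. Along it,
$$R^{-5}\le\sigma_j\le R^{10},\qquad R^{-42\ell}\le x_j\le R.$$
Each of $\dot{\mathbf x}/\mathbf x$, $\dot{\mathbf w}/\mathbf w$ and $\dot{\boldsymbol\sigma}/\boldsymbol\sigma$ has $\mathbf w$-norm at most $6\ell\sqrt n$. Each $\ln x_j$ varies by at most $1/2$ on $[\tau_{k-1},\tau_k]$.

A row is sampled with probability close to its weight, and the weights sum to $n$. Cauchy–Schwarz therefore turns a speed of $\tilde{\mathcal O}(\sqrt n)$ into $\tilde{\mathcal O}(n)$ changes per unit time.

**Proposition 4.5 (Few Changes).** The expected number of slot changes over all steps is at most $C/4$.

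Next, the sketch determines every coordinate of $\mathbf x$ up to a constant factor, including the coordinates of rows that were not sampled. Adversarial rounding errors could be amplified by $\sqrt n$ in the least-squares fit. Unbiased errors cancel instead. They are unbiased because the path does not depend on the slot variables.

**Proposition 4.6 (Decoding).** At each step, with probability at least $1-3m2^{-q}$, we have $\hat{\mathbf K}\succeq\mathbf K/2$, $\hat{\boldsymbol\sigma}\ge\boldsymbol\sigma/2$ and $\|\ln\hat{\mathbf x}-\ln\mathbf x\|_\infty\le1/2$.

A constant-factor approximation may be infeasible, and it may lie at local distance about $\sqrt n$ from the path. The usual analysis of Newton's method does not apply there. However, $\nabla\boldsymbol\sigma$ is well conditioned on a box around the approximation. Extending $\boldsymbol\sigma$ outside this box gives a global contraction, and polylogarithmically many iterations of it fit in small space.

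**Proposition 4.7 (Refinement).** Suppose that $\bar{\mathbf x}$ has entries of $\mathcal O(\ell^2)$ bits and $\bar{\mathbf x}/3\le\mathbf x(\tau_k)\le3\bar{\mathbf x}$. Given read access to $\bar{\mathbf x}$ and the program, any entry of $\ln\mathbf x$, $\ln\mathbf w$ or $\ln\boldsymbol\sigma$ at $\tau_k$ can be computed within $2^{-\beta}$ in workspace $(\ell+\beta)^{\mathcal O(1)}$.

Thus each sketch determines the next one, and errors do not accumulate from step to step.

**Theorem 4.8 (Exact Tracking).** Under Assumption 3.1, Algorithm 1 can be run with $\Lambda^{\mathcal O(1)}$ bits of private memory and seed, and with $\exp(\Lambda^{\mathcal O(1)})$ samples. With probability at least $1-\delta$, both of the following hold:

(i) the conclusion of Proposition 4.6 holds at every step;

(ii) until it is full, the log records exactly the changes of the sketch, step by step.

### 4.2 $\varepsilon$-optimal Policy

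At the end of the path, an action with large occupancy has a small Bellman slack. This gives the policy guarantee. Proofs are in Appendix C.

**Theorem 4.9.** Under Assumption 3.1, Algorithm 1 returns FULL with probability at most $1/4+\delta$. It returns a policy that is not $\varepsilon$-optimal with probability at most $\delta$.

Restarting after FULL yields the main result.

**Corollary 4.10 (Write Complexity).** Under Assumption 3.1, agents with $\Lambda^{\mathcal O(1)}$ bits of private memory can find an $\varepsilon$-optimal policy with probability at least $1-\delta$, using $\exp(\Lambda^{\mathcal O(1)})$ samples and
$$\mathcal O(|\mathcal S|\Lambda^9)$$
writes. No shared cell is written twice.

By Proposition 3.2, this is optimal up to powers of $\Lambda$, and it removes the factor $H$ paid by AsyncQVI. The argument also applies beyond DMDPs.

**Corollary 4.11 (Linear Programs).** Let an $R$-bounded program be given in read-only memory, and let $\Lambda'=\log_2(R/\delta)$. A randomized algorithm with workspace $(\Lambda')^{\mathcal O(1)}$ writes a log of $n(\Lambda')^{\mathcal O(1)}$ bits with the following property. With probability at least $1-\delta$, each coordinate of one feasible point with value within $1/R$ of the optimum can be computed from the log and the input, to $\beta$ bits, in workspace $(\Lambda'+\beta)^{\mathcal O(1)}$.

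## 5 Conclusions and Future Work

Up to logarithmic factors, solving a DMDP with small agents takes no more writes than recording the answer. The repeated overwriting in value iteration is therefore not forced by the problem.

We have not achieved this with polynomially many samples. Our method nests polylogarithmically many general linear solves, and we do not know how to perform even one of them in polynomial time and polylogarithmic space simultaneously. Whether $\tilde{\mathcal O}(|\mathcal S|)$ writes are compatible with polynomial sample complexity remains open.

# Supplementary Material

## A Missing Proofs from Section 3

**Proof of Proposition 3.2.** (a) Let every action be a self-loop with reward $1$, so that $v_i^*=H$. AsyncQVI starts from $0$ and only increases $v_i$. A write therefore stores at most $1+\gamma v_i$, however stale the value that was read. After $l$ writes at state $i$, we have $H-v_i\ge\gamma^lH$. The claim follows from $\ln(1/\gamma)\le1/(H-1)$.

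(b) Again let every action be a self-loop. In each state, one uniformly random action pays $1$ and the others pay $0$. Since $\varepsilon<H$, exactly one policy is $\varepsilon$-optimal, and it is uniform among $|\mathcal A|^{|\mathcal S|}$ policies. At most $2^{\beta W+1}$ memory contents are reachable. Hence $2^{\beta W+1}\ge|\mathcal A|^{|\mathcal S|}/2$. ∎

**Proof of Lemma 3.5.** In terms of $\mathbf z=\ln\mathbf w$, equation (2) is the fixed-point equation of
$$\mathcal F_{\mathbf x}(\mathbf z)_j=\frac1{2+\alpha}\ln\Big[x_j^2\,\mathbf m_j^\top\Big(\sum_fe^{-(1+\alpha)z_f}x_f^2\mathbf m_f\mathbf m_f^\top\Big)^{-1}\mathbf m_j\Big].\tag{6}$$
Inversion reverses the semidefinite order. So $\mathcal F_{\mathbf x}$ is an $\ell_\infty$ contraction with factor $\frac{1+\alpha}{2+\alpha}\le\frac23$, and it is $\frac4{2+\alpha}$-Lipschitz in $\ln\mathbf x$. This gives existence, uniqueness and (b).

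Put $\mathbf u=2\ln\mathbf x-(1+\alpha)\mathbf z$, and let $\boldsymbol\Pi$ be the orthogonal projection onto the range of $\operatorname{diag}(e^{\mathbf u/2})\mathbf M$. Equation (2) says that $\mathbf w$ is the diagonal of $\boldsymbol\Pi$, which proves (a).

Let $\mathbf W=\operatorname{diag}(\mathbf w)$. The derivative of the diagonal of $\boldsymbol\Pi$ with respect to $\mathbf u$ is $\mathbf L=\mathbf W-\boldsymbol\Pi\circ\boldsymbol\Pi$, where $\circ$ is the entrywise product. The matrix $\mathbf L$ is a graph Laplacian, and $\boldsymbol\Pi\circ\boldsymbol\Pi\succeq0$. Thus $0\preceq\mathbf L\preceq\mathbf W$.

Since $\mathbf W+(1+\alpha)\mathbf L$ is invertible, the implicit function theorem gives smoothness and
$$\mathbf J=2\big(\mathbf W+(1+\alpha)\mathbf L\big)^{-1}\mathbf L.$$
So $\mathbf W^{1/2}\mathbf J\mathbf W^{-1/2}$ is obtained by applying $y\mapsto2y/(1+(1+\alpha)y)$ to $\mathbf W^{-1/2}\mathbf L\mathbf W^{-1/2}$. It is symmetric, with eigenvalues in $[0,\frac2{2+\alpha}]\subseteq[0,1-\frac\alpha3]$. Finally, with $\mathbf X=\operatorname{diag}(\mathbf x)$,
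$$-\nabla\boldsymbol\sigma=\mathbf X^{-1}\mathbf W(\mathbf I-\mathbf J)\mathbf X^{-1},$$
which completes (c). ∎

## B Missing Proofs of Propositions 4.1 and 4.4–4.7 and Theorem 4.8

**Proof of Proposition 4.1.** For $z\ge0$ we have $z-2/R\le[z]\le z$. So $\mathbf G\ge0$ has row sums at most $\gamma$, and every $\mathbf M_\pi^{-1}$ is nonnegative with row sums at most $H$. The singular values of $\mathbf M$ therefore lie in $[1/(H\sqrt n),2\sqrt m]$, and its row norms lie in $[1/H,2]$.

We have $\mathbf d>0$, and $\mathbf M^\top$ maps the vector with entries $x_{i,a}=d_i$ to $(m+1)\mathbf 1$. Since $|M_{j,i'}|\le1$, rounding up gives
$$\mathbf 1\le\mathbf M^\top\mathbf x^0\le(2m+1)\mathbf 1.$$
Because $\mathbf M\mathbf 1\ge\mathbf 1/H$, every $\mathbf x\in\mathcal X$ has $\|\mathbf x\|_1\le Hn(2m+1)\le R$. So the program is $R$-bounded.

Lastly,
$$\mathbf v^\pi-\tilde{\mathbf v}^\pi=(\mathbf I-\gamma\mathbf P_\pi)^{-1}\big[\bar{\mathbf r}_\pi-\mathbf r_\pi+(\gamma\mathbf P_\pi-\mathbf G_\pi)\tilde{\mathbf v}^\pi\big].$$
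Its entries lie between $0$ and $H(2+2nH)/R\le\varepsilon/2$. ∎

**Proof of Proposition 4.4.** *Bounds.* Consider any solution of (4). Let $\theta=2/(2+\alpha)$, $h=\|\mathbf K\|_2$ and $a_j=x_j\|\mathbf m_j\|_2\le R^2$. By (2), $w_j^{2+\alpha}\ge a_j^2/h$. Therefore
$$h\le\sum_jw_j^{-1-\alpha}a_j^2\le h^{\frac{1+\alpha}{2+\alpha}}\sum_ja_j^\theta.$$
It follows that $w_j\ge a_j^\theta/\sum_fa_f^\theta\ge R^{-4}x_j^\theta$, and hence
$$\sigma_j\ge R^{-4}x_j^{\theta-1}\ge R^{-5}.\tag{7}$$

Next, $\mathbf g+\boldsymbol\sigma$ is orthogonal to $\mathbf x-\mathbf x^0$, and $\|\mathbf g\|_\infty\le2R^5$. Thus
$$\boldsymbol\sigma^\top\mathbf x^0=n+\mathbf g^\top(\mathbf x-\mathbf x^0)\le5R^6,$$
so $\sigma_j\le5R^7\le R^{10}$. Since $1/(1-\theta)\le3\ell$, inequality (7) now gives $x_j\ge R^{-42\ell}$. Also $w_j=\sigma_jx_j\ge R^{-48\ell}$.

*Existence.* The Jacobian of (4) in $(\mathbf x,\mathbf v)$ is invertible, because $\nabla\boldsymbol\sigma\prec0$ and $\mathbf M$ has rank $n$. The solution at $\tau=0$ therefore continues smoothly. The bounds above keep it in a compact set on which $\mathbf x>0$, so it continues over the whole interval.

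*Speed.* We have
$$\dot{\mathbf g}=-\mathbf g+2e^\tau R^{-16}\mathbf r=\mathbf g+2e^{-\tau}\mathbf b,\qquad\|\mathbf b\|_\infty\le2R.$$
Use the first form when $e^\tau\le R^8$ and the second otherwise. In both cases $\dot{\mathbf g}=\pm\mathbf g+\boldsymbol\zeta$ with $|\zeta_j|\le4R^{-7}\le\sigma_j$.

Let $\mathbf y=\dot{\mathbf x}/\mathbf x$. Since $\mathbf M^\top\dot{\mathbf x}=0$, equation (4) gives $\mathbf g^\top\dot{\mathbf x}=-\boldsymbol\sigma^\top\dot{\mathbf x}$. Differentiating (4) and applying Lemma 3.5(c),
$$\tfrac\alpha3\|\mathbf y\|_{\mathbf w}^2\le-\dot{\mathbf x}^\top\nabla\boldsymbol\sigma\,\dot{\mathbf x}=\dot{\mathbf g}^\top\dot{\mathbf x}\le2\sum_jw_j|y_j|\le2\sqrt n\,\|\mathbf y\|_{\mathbf w}.$$
So $\|\mathbf y\|_{\mathbf w}\le6\ell\sqrt n$. The same bound holds for $\dot{\mathbf w}/\mathbf w=\mathbf J\mathbf y$ and $\dot{\boldsymbol\sigma}/\boldsymbol\sigma=(\mathbf J-\mathbf I)\mathbf y$.

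Finally, $|y_j|\le6\ell\sqrt n\,R^{24\ell}\le R^{26\ell}$. Over one step, $\ln x_j$ therefore varies by at most $20R^{-4\ell}\ln R\le1/2$. ∎

**Proof of Proposition 4.5.** For uniform $U$, the integers $\lfloor z+U\rfloor$ and $\lfloor z'+U\rfloor$ differ with probability at most $|z-z'|$. A slot changes only if it switches on or off, or if it was on and an exponent changes. So a slot of row $j$ changes at step $k\ge1$ with probability at most
$$|\Delta\omega_j|+2\omega_j(\tau_{k-1})\,|\Delta\lambda(\sigma_j)|,$$
where $\Delta$ denotes the increment over the step.

The function $\lambda$ is $(2/\eta)$-Lipschitz in $\ln\sigma_j$. By Lemma 3.5(b) and Proposition 4.4, $\omega_j(\tau_{k-1})\le e^2\omega_j(\tau)$ throughout the step. Hence the probability is at most
$$\int_{\tau_{k-1}}^{\tau_k}\omega_j\Big(\frac{|\dot w_j|}{w_j}+592\,\ell\,\frac{|\dot\sigma_j|}{\sigma_j}\Big)d\tau.$$

Since $m^\alpha\le2$, Hölder's inequality gives $\sum_j\omega_j\le2n$ and $\sum_jw_j^{1-2\alpha}\le4n$. By Cauchy–Schwarz, $\sum_j\omega_j|y_j|\le2\sqrt n\|\mathbf y\|_{\mathbf w}$ for every $\mathbf y$. Summing over slots and steps, and including step $0$, the expected number of changes is at most
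$$2\rho n+\rho\,(20\ln R)(1+592\ell)(12\ell n)\le10^5\rho n\ell^3.\qquad∎$$

**Proof of Proposition 4.6.** Let $\mathbf u_j=\mathbf K^{-1/2}\mathbf m_j/\sigma_j$. By (3), $\|\mathbf u_j\|_2\le1$ and $\sum_j\omega_j\mathbf u_j\mathbf u_j^\top=\mathbf I$. Put
$$\mathbf Z=\frac1\rho\sum_s\big(\mathbb 1\{s\text{ on}\}-\omega_j\big)\mathbf u_j\mathbf u_j^\top,$$
so that $\|\mathbf Z\|_2\le m$ always.

We use the matrix Chernoff bound (Tropp, 2012). If independent $n\times n$ matrices satisfy $0\preceq\mathbf X_s\preceq\mathbf I/\rho$ and $\sum_s\mathbb E\mathbf X_s=\mathbf I$, then for $0<y\le1$,
$$\mathbb P\Big[\big\|\textstyle\sum_s\mathbf X_s-\mathbf I\big\|_2>y\Big]\le2ne^{-\rho y^2/3}.$$
For fully independent slots, the choice of $\rho$ then gives
$$\mathbb E\operatorname{tr}\mathbf Z^q\le n\big[(\eta/2)^q+2ne^{-\rho\eta^2/12}m^q\big]\le2n(\eta/2)^q.$$
This moment is the same under $q$-wise independence. Since $q$ is even, $\|\mathbf Z\|_2\le\eta$ except with probability $2n2^{-q}$.

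Fix $(U_s)$ with this property, and fix $(U_s')$. Let $\kappa_s=(\sigma_j/\sigma_s')^2\in[e^{-2\eta},e^{2\eta}]$. Then
$$\mathbf Y=\mathbf K^{-1/2}\hat{\mathbf K}\mathbf K^{-1/2}=\frac1\rho\sum_{s\text{ on}}\kappa_s\mathbf u_j\mathbf u_j^\top$$
has spectrum in $[e^{-4\eta},e^{4\eta}]$. Since $g_j+\sigma_j=\mathbf m_j^\top\mathbf v$, every row $f$ satisfies
$$\frac{\hat\sigma_f}{\sigma_f}-1=\sum_{s\text{ on}}c_s\xi_s,\qquad c_s=\frac{\kappa_s}\rho\,\mathbf u_f^\top\mathbf Y^{-1}\mathbf u_j,\qquad\xi_s=\frac{\sigma_s''}{\sigma_j}-1.$$
The coefficients obey
$$\sum_{s\text{ on}}c_s^2\le\frac{e^{2\eta}}\rho\,\mathbf u_f^\top\mathbf Y^{-1}\mathbf u_f\le\frac2\rho.$$

The $\xi_s$ are $q$-wise independent, have mean zero, and are bounded by $\eta$ in absolute value. We may compute the $q$th moment of the sum as if they were fully independent. By convexity, it only increases when each $\xi_s$ is replaced by $\eta$ times a random sign. Khintchine's inequality then bounds it by $\eta^q(2q/\rho)^{q/2}\le(\eta/2)^q$.

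Hence $|\hat\sigma_f/\sigma_f-1|\le\eta$ for all $f$, except with probability $m2^{-q}$. In that case $|\ln(\hat\sigma_f/\sigma_f)|\le2\eta$. Comparing (5) with (3),
$$|\ln(\hat x_f/x_f)|\le2\eta+\ell(4\eta+4\eta)\le9\ell\eta<1/2.\qquad∎$$

**Proof of Proposition 4.7.** *A contraction.* Write $\mathbf x^*=\mathbf x(\tau_k)$ and $\mathbf g=\mathbf g(\tau_k)$. Let $\mathbf D$ be a diagonal matrix within a factor $2$ of $\operatorname{diag}(\mathbf w(\bar{\mathbf x})/\bar{\mathbf x}^2)$. Norms and inner products in this proof are weighted by $\mathbf D$.

By Lemma 3.5(b,c), on the box $[\bar{\mathbf x}/3,3\bar{\mathbf x}]$ we have
$$\mu\mathbf D\preceq-\nabla\boldsymbol\sigma\preceq L\mathbf D,\qquad\mu=\frac1{2\cdot3^7\ell},\qquad L=2\cdot3^6.$$
Let $\operatorname{clip}$ be the entrywise projection onto this box. The orthogonal projection onto the affine space $\{\mathbf M^\top\mathbf x=\mathbf M^\top\mathbf x^0\}$ is
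$$\operatorname{proj}(\mathbf x)=\mathbf x-\mathbf D^{-1}\mathbf M(\mathbf M^\top\mathbf D^{-1}\mathbf M)^{-1}\mathbf M^\top(\mathbf x-\mathbf x^0).$$
For $\mathbf x\in\mathbb R^m$, define
$$F(\mathbf x)=-\mathbf D^{-1}\big(\mathbf g+\boldsymbol\sigma(\operatorname{clip}\mathbf x)\big)+L(\mathbf x-\operatorname{clip}\mathbf x),\qquad\Psi(\mathbf x)=\operatorname{proj}\Big(\mathbf x-\frac{F(\mathbf x)}{4L}\Big).$$
By (4), $F(\mathbf x^*)=-\mathbf D^{-1}\mathbf M\mathbf v(\tau_k)$. So $\Psi(\mathbf x^*)=\mathbf x^*$.

Fix $\mathbf x$, and let $\mathbf a=\operatorname{clip}\mathbf x-\mathbf x^*$ and $\mathbf c=\mathbf x-\operatorname{clip}\mathbf x$. Since $\mathbf x^*$ lies in the box, $\langle\mathbf a,\mathbf c\rangle\ge0$. We have
$$F(\mathbf x)-F(\mathbf x^*)=\mathbf T\mathbf a+L\mathbf c,$$
where $\mathbf T$ is the average of $-\mathbf D^{-1}\nabla\boldsymbol\sigma$ over the segment from $\mathbf x^*$ to $\operatorname{clip}\mathbf x$. The operator $\mathbf T$ is self-adjoint with spectrum in $[\mu,L]$.

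Put $E=\langle\mathbf T\mathbf a,\mathbf a\rangle+L\|\mathbf c\|^2$. Then $|\langle\mathbf T\mathbf a,\mathbf c\rangle|\le E/2$, and so
$$\langle\mathbf T\mathbf a+L\mathbf c,\ \mathbf a+\mathbf c\rangle\ge\frac E2,\qquad\|\mathbf T\mathbf a+L\mathbf c\|^2\le2LE,\qquad E\ge\frac\mu2\|\mathbf a+\mathbf c\|^2.$$
Since $\operatorname{proj}$ is nonexpansive,
$$\|\Psi(\mathbf x)-\mathbf x^*\|^2\le\|\mathbf x-\mathbf x^*\|^2-\frac E{8L}\le\Big(1-\frac\mu{16L}\Big)\|\mathbf x-\mathbf x^*\|^2.\tag{8}$$

*Workspace.* By Proposition 4.4 and Lemma 3.5(b), the following all lie between $2^{-\mathcal O(\ell^2)}$ and $2^{\mathcal O(\ell^2)}$: the coordinates of points of the box, their weights, the diagonal of $\mathbf D$, and the eigenvalues of $\mathbf M^\top\mathbf D^{-1}\mathbf M$.

Starting from $\mathbf x^0$, inequality (8) shows that $\mathcal O(\ell(\ell^2+\beta))$ applications of $\Psi$ give the required relative accuracy in every coordinate. It also shows that an error of size $\epsilon'$ in each application changes the final error bound by only $\mathcal O(\ell\epsilon')$. So we may round all iterates to $\mathcal O(\ell^2+\beta)$ bits.

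Each application needs $\mathbf w$ at a point of the box, and computing $\mathbf g$ needs $\mathbf w(\mathbf x^0)$. We obtain these from $\mathcal O(\ell^2+\beta)$ rounded iterations of the contraction (6), started at $\mathbf z=\mathbf 0$. Those iterates have entries of size $\mathcal O(\ell^2)$, so the matrices inverted again have eigenvalues $2^{\pm\mathcal O(\ell^2)}$.

The whole computation is thus a composition of $(\ell+\beta)^{\mathcal O(1)}$ maps on arrays of $\mathcal O(m^2)$ numbers, each with $(\ell+\beta)^{\mathcal O(1)}$ bits. Every map is an entrywise operation, a matrix product or a linear solve. Fact 3.3(a,b) gives the workspace bound. By Lemma 3.5(b), one more evaluation of the weights yields $\ln\mathbf w$ and $\ln\boldsymbol\sigma$. ∎

**Proof of Theorem 4.8.** The program and its sketches at all steps are defined through at most
$$\Gamma=m(n+1)+3m\rho(N+1)$$
floor operations. Let $\nu=\delta/(6\Gamma)$. Call a floor *safe* if its argument is at distance more than $\nu$ from every integer.

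Each argument is uniform modulo $1$. For the sketches this holds conditionally on $U_0$, since the path depends on no other random variable. So all floors are safe except with probability $\delta/3$. By Proposition 4.6 and the choice of $q$, conclusion (i) also fails with probability at most $\delta/3$.

*The seed.* To evaluate a safe floor, it suffices to know the first $\beta_0=\lceil\log_2(4/\nu)\rceil$ bits of its uniform variable, and the rest of its argument within $3\nu/4$. For each family, generate the leading bits by evaluating a random polynomial of degree less than $q$ over the field of size $2^{\beta_0}\ge m\rho$. The later bits are taken independent and are used only in the analysis. Including $U_0$, the seed has $(3q+1)\beta_0=\Lambda^{\mathcal O(1)}$ bits.

*Tracking.* Assume that all floors are safe and that (i) holds. Assume for now that every read of $\mathbf M$ and $\mathbf r$ is correct. Then $\mathbf x^0$ is computable exactly in small space by Fact 3.3(a).

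Call an iteration *active* if it passes Line 2. By Assumption 3.1, each row is selected by an active iteration of each step, and all active iterations of a step end before the next step starts. Hence the records that an agent uses do not change during its computation.

We prove (ii) by induction on $k$. At step $0$, we have $\bar{\mathbf x}=\mathbf x(\tau_0)$. At a later step, the log gives the true sketch of step $k-1$. By Propositions 4.4 and 4.6, every scalar and eigenvalue inverted in (5) is at least $2^{-\mathcal O(\ell^2)}$. So $\hat{\mathbf x}$ can be computed to relative accuracy $1\%$ in workspace $\Lambda^{\mathcal O(1)}$. The result is within a factor $3$ of $\mathbf x(\tau_k)$, because decoding and the move to the next step each lose a factor of at most $e^{1/2}$.

Proposition 4.7 now computes the argument of each floor of row $j$ accurately enough to evaluate it exactly. Line 5 therefore appends exactly the true changes, each once, until the log is full.

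*Samples.* Count a read of $\mathbf M$ or $\mathbf r$ as one operation. By Fact 3.3(c) and the cutoff in Remark 4.2, the whole run makes at most $Q=\exp(\Lambda^{\mathcal O(1)})$ such reads. Answer each one by averaging
$$\big\lceil2R^2\nu^{-2}\ln(6Q/\delta)\big\rceil$$
fresh samples, which takes $\Lambda^{\mathcal O(1)}$ bits of workspace.

By Hoeffding's inequality and a union bound, all these averages are within $\nu/(2R)$ of their means, except with probability $\delta/3$. With arithmetic error at most $\nu/(4R)$, safety then makes every read correct. The three failure probabilities sum to $\delta$. ∎

## C Missing Proofs from Section 4.2

**Proof of Theorem 4.9.** On the event of Theorem 4.8, the log fills only if the sketch changes at least $C$ times. By Proposition 4.5 and Markov's inequality, that has probability at most $1/4$. This proves the first claim.

Now suppose that the event holds and the log is not full. Consider the path at $\tau_N$, where $\|\mathbf g-R^4\mathbf r\|_\infty\le2R^{-19}\le1$. Since $\mathbf M^\top\mathbf x\ge\mathbf 1$ and $\mathbf G\ge0$, each state has $\sum_ax_{i,a}\ge1$. The computed $\hat{\mathbf x}$ is within a factor $2$ of $\mathbf x$. Therefore
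$$x_{i,\pi_i}\ge\frac1{4|\mathcal A|},\qquad\sigma_{i,\pi_i}=\frac{w_{i,\pi_i}}{x_{i,\pi_i}}\le4|\mathcal A|.$$

By (4), $\mathbf v=\mathbf M_{\pi'}^{-1}(\mathbf g+\boldsymbol\sigma)_{\pi'}$ for every policy $\pi'$. Applying this to an optimal policy $\pi^*$ and to $\pi$,
$$R^4\tilde{\mathbf v}^{\pi^*}-H\mathbf 1\le\mathbf v\le R^4\tilde{\mathbf v}^\pi+(1+4|\mathcal A|)H\mathbf 1.$$
So each entry of $\tilde{\mathbf v}^{\pi^*}-\tilde{\mathbf v}^\pi$ is at most $6|\mathcal A|H/R^4\le\varepsilon/2$. Proposition 4.1 then gives $\mathbf v^*-\mathbf v^\pi\le\varepsilon\mathbf 1$. ∎

**Proof of Corollary 4.10.** Run Algorithm 1 up to $J=\lceil\log_2(2/\delta)\rceil$ times with confidence parameter $\delta/(4J)$. Use a new seed and a new log each time, and stop at the first run that returns a policy.

Given the earlier runs, each run returns FULL with probability at most $1/2$. The overall failure probability is therefore at most $2^{-J}+\delta/4\le\delta$.

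We have $\ell=\mathcal O(\Lambda)$, $q=\mathcal O(\Lambda^2)$ and $\rho=\mathcal O(\Lambda^5)$. The logs, the seeds and the policy take at most $J(C+1)+n=\mathcal O(|\mathcal S|\Lambda^9)$ writes. ∎

**Proof of Corollary 4.11.** Run the same procedure with one agent that visits the rows cyclically and reads the program directly. Propositions 4.4–4.7, the tracking argument and the restarts apply unchanged. The final log gives access to $\mathbf x=\mathbf x(\tau_N)$ through Propositions 4.6 and 4.7.

For any $\mathbf x'\in\mathcal X$, equation (4) gives
$$\mathbf g^\top(\mathbf x'-\mathbf x)=\boldsymbol\sigma^\top(\mathbf x-\mathbf x')\le n.$$
Since $\|\mathbf g-R^4\mathbf r\|_\infty\le2R^{-19}$ and $\|\mathbf x'-\mathbf x\|_1\le2R$, we conclude that $\mathbf r^\top(\mathbf x'-\mathbf x)\le(n+1)/R^4\le1/R$. ∎
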